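# A SHORT PROOF OF THE ERROR BOUND BEHIND THE SAFETY PARADOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that seldom violates its constraints yields little data about violations. Yang et al. (2026) call this the safety paradox and support it with two theorems. The first bounds the relative error of a Monte Carlo estimate of the feasibility function. The second asserts that the variance appearing in this bound grows as the policy becomes safer. We prove the first theorem, with its original hypotheses and constants, from one Taylor expansion in place of three. The second cannot be proved at full strength, because it is false as stated. We give a counterexample and then prove a corrected version under an additional assumption on the dynamics.

## 1 INTRODUCTION

Safe reinforcement learning (RL) seeks high reward subject to constraints that must hold at all times. Many algorithms enforce the constraints through a learned feasibility function, which indicates whether a violation lies ahead. Their reliability depends on how accurately this function can be estimated from trajectories.

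Yang et al. (2026) study this question for the constraint decay function (CDF). Their Theorem 1 bounds the expected relative estimation error in terms of the mean and variance of the time to violation. Their Theorem 2 states that a safer policy has a larger variance. From the two they conclude that the error bound deteriorates as safety improves.

The original proof of the bound passes from the estimate to the true value through two auxiliary functions. Each of the three resulting differences needs its own Taylor expansion, one of them around a random point. The sample variance identity is then needed to combine the remainders, and Jensen's inequality to control the denominator.

In this paper, we show that one expansion suffices. It writes the estimate as a constant, plus a centered linear term, plus a nonnegative remainder. The estimate is unbiased, so the expectation of this same identity gives the true value and also bounds the denominator. The complete argument takes three displayed formulas (Appendix A.1).

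We then examine the variance comparison. We construct two policies that meet all of its hypotheses and reverse its conclusion. We recover the comparison when the distance to violation is a Markov chain that descends one level at a time. These results concern only the theory in Yang et al. (2026), and we make no claim about their algorithm or experiments.

## 2 RELATED WORK

**Feasibility function estimation** The CDF is the feasibility function used in feasible policy iteration (Yang et al., 2023). The error bound proved here is due to Yang et al. (2026), whose proof is the only earlier one we know. We keep two of its ingredients: the expansion around the true mean and the estimate for the deviation of a sample mean. Our observation is that these two already give the whole theorem.

**Linearization and the Jensen gap** Replacing a statistic by its linear part is the idea of the delta method (van der Vaart, 1998). Bounding the gap in Jensen's inequality through a Taylor remainder is also classical. Liao & Berg (2019) give a sharpened form, with population and sample versions. In their terms, the original proof bounds the population gap and the sample gap separately, whereas ours needs only the population gap.

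**Passage times of Markov chains** Splitting a passage time into independent one-level crossings is standard, and it yields explicit variance formulas for birth and death chains (Huillet & Martínez, 2009; Chen & Saloff-Coste, 2015). Miller (1979) studies passage times through embedded terminating renewal processes. Comparison of monotone chains goes back at least to Daley (1968), and De Santis & Spizzichino (2012) compare hitting times of skip-free chains. Our corrected variance comparison combines these known techniques. We prove every step that we use.

## 3 PROBLEM STATEMENT

We work in a Markov decision process (MDP) with state space $\mathcal X$, discount factor $\gamma\in(0,1)$, and stationary policies. A state $x$ violates the constraint if $h(x)>0$, where $h:\mathcal X\to\mathbb R$ is given. For a trajectory $\tau$, let $N(\tau)\in\{0,1,\dots,\infty\}$ be the time of its first violation. A state is *infeasible* under a policy $\pi$ if, starting there, $\pi$ reaches a violation with positive probability.

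**Definition 1** (CDF and its estimate). *The CDF of $\pi$ and its Monte Carlo estimate are*

$$F^\pi(x)=\mathbb E_{\tau\sim\pi}\big[\gamma^{N(\tau)}\mid x_0=x\big],\qquad \hat F^\pi(x)=\frac1K\sum_{i=1}^K\gamma^{N(\tau_i)},$$

*where the trajectories $\tau_1,\dots,\tau_K$ are drawn independently under $\pi$ from $x$.*

We ask how large the relative error of $\hat F^\pi(x)$ can be, and how the resulting bound depends on $\pi$.

## 4 SAFETY PARADOX REVISITED

### 4.1 ERROR BOUND OF CDF FROM ONE EXPANSION

The bound requires only the moment condition of Yang et al. (2026).

**Assumption 1.** *From each state $x$ that is infeasible under $\pi$, the time $N(\tau)$ has finite mean $\mu_N^\pi(x)$ and finite variance $\sigma_N^{2,\pi}(x)$.*

**Theorem 1** (Yang et al., 2026, Theorem 1). *Under Assumption 1, every state $x$ that is infeasible under $\pi$ satisfies*

$$\mathbb E\left[\left|\frac{\hat F^\pi(x)-F^\pi(x)}{F^\pi(x)}\right|\right]\le \frac{1}{\sqrt K}|\ln\gamma|\,\sigma_N^\pi(x)+(\ln\gamma)^2\frac{\sigma_N^{2,\pi}(x)}{\gamma^{\mu_N^\pi(x)}}=:B^\pi(x).\tag{1}$$

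*Proof Sketch.* Write $\gamma^n$ as its tangent line at $\mu_N^\pi(x)$ plus a nonnegative remainder, and average over the sample. The linear part gives the first term of (1). The remainder has mean absolute deviation at most twice its mean, which gives the second term. Appendix A.1 contains the full proof. □

**Remark** The usual Monte Carlo argument bounds the mean absolute error by the root mean square error. That argument cannot give (1). Let $N=1$ with probability $\varepsilon$ and $N=2$ otherwise. As $\varepsilon\to0$, the relative root mean square error is asymptotic to $(\gamma^{-1}-1)\sqrt{\varepsilon/K}$, while $B^\pi(x)$ is asymptotic to the strictly smaller $|\ln\gamma|\sqrt{\varepsilon/K}$. For this reason we apply the variance estimate only to the linear part.

### 4.2 DEPENDENCE OF THE ERROR BOUND ON POLICY SAFETY

Yang et al. (2026) measure safety with a continuous distance $D:\mathcal X\to[0,\infty)$ that vanishes exactly on the violating states. Let $p^\pi(x)$ be the probability that one step of $\pi$ from $x$ strictly decreases $D$.

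**Definition 2** (Safer policy). *We call $\pi'$ safer than $\pi$ at $x$ if $p^{\pi'}(x)\le p^\pi(x)$.*

Their variance comparison assumes that each transition changes $D$ by at most $\delta$. Put $m(x)=\lceil D(x)/\delta\rceil$, and let $N_1$ be the first time the distance falls below its initial value. They also assume that, for some $M>0$,

$$|\mathrm{Cov}(N_1,\,N-N_1)|\le \mathrm{Var}(N_1)/2\quad\text{from every } x \text{ with } m(x)\ge M.\tag{2}$$

Let $X_M$ be a set of states, each of which is infeasible under both policies and satisfies $m(x)\ge M$ and $p^\pi(x)\ge p^{\pi'}(x)\ge 1/2$. Their Theorem 2 asserts that $\sigma_N^{2,\pi'}\ge\sigma_N^{2,\pi}$ on $X_M$. The next result refutes this assertion for every $M$.

**Proposition 1.** *There is an MDP on $\{0,1,2,\dots\}$, with $D(x)=x$ and $\delta=2$, in which every state is infeasible under every policy, Assumption 1 always holds, and the covariance in (2) is zero from every $x\ge1$. It has policies with $p^\pi(x)=1$ and $p^{\pi'}(x)=20/21$ for all $x\ge1$, such that*

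$$\sigma_N^{2,\pi'}(x)<\sigma_N^{2,\pi}(x)\qquad\text{for all }x\ge2.$$

*Moreover, $B^{\pi'}(x)<B^\pi(x)$ whenever $x\ge2$ and $\gamma^{0.3x}\ge0.63$.*

*Proof Sketch.* Let $\pi$ approach the violation quickly with steps of random size, and let $\pi'$ approach it slowly at an almost constant speed. Appendix A.2 gives the construction. □

The example works because Definition 2 ignores where a step lands. We therefore add an assumption that fixes this.

**Assumption 2.** *The level $D(x)/\delta$ of every state is an integer. For each level $k\ge1$ there is a distribution $Q_k$ on the levels $\ge k$, shared by the policies being compared. From any state of level $k$, a policy $\pi$ moves to level $k-1$ with a probability $p_k^\pi$ depending only on $k$ and $\pi$. Otherwise it moves to a level drawn from $Q_k$.*

This covers all walks with steps $\pm\delta$ and position-dependent probabilities, including the random walk in the case study of Yang et al. (2026).

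**Theorem 2.** *Let $\pi$ and $\pi'$ satisfy Assumptions 1 and 2, with $\pi'$ safer than $\pi$ at every nonviolating state. If $x$ is infeasible under both policies, then*

$$\mu_N^{\pi'}(x)\ge\mu_N^\pi(x),\qquad \sigma_N^{2,\pi'}(x)\ge\sigma_N^{2,\pi}(x),\qquad B^{\pi'}(x)\ge B^\pi(x).\tag{3}$$

*Proof Sketch.* Express the mean and variance of $N$ through the uncentered moments of the time lost in one attempt to descend a level. All terms have positive sign, and each is at least as large under the safer policy. Appendix A.3 contains the full proof. □

**Remark** Compared with the original statement, Theorem 2 adds Assumption 2 and compares the policies at all nonviolating states. Appendix A.4 shows that neither addition can simply be deleted, even for steps $\pm\delta$. The theorem does not assume condition (2), the threshold $M$, or the lower bound $1/2$.

The original argument takes the successors of a state to be the same under both policies. It also assumes that changing the action at one state leaves the variance at other states unchanged. Neither property follows from its hypotheses.

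## 5 CONCLUSION

The CDF error bound of Yang et al. (2026) follows at full strength from a single tangent line expansion and the unbiasedness of the estimate. The accompanying claim that safer policies have larger variance fails under its stated hypotheses. It holds under the level structure of Assumption 2 when the policy is safer at every state, and in that setting the error bound is monotone in policy safety.

# A PROOFS

## A.1 PROOF OF THE ERROR BOUND

**Theorem 1** (restated). *Under Assumption 1, the bound (1) holds at every state $x$ that is infeasible under $\pi$.*

*Proof.* Abbreviate the quantities in (1) to $F,\hat F,\mu,\sigma$, and let $\bar N=\frac1K\sum_iN(\tau_i)$. On $[0,\infty)$, the second derivative of $n\mapsto\gamma^n$ lies between $0$ and $(\ln\gamma)^2$. By Taylor's theorem, for all $n\ge0$,

$$0\le\gamma^n-\gamma^\mu-\gamma^\mu(\ln\gamma)(n-\mu)\le\tfrac12(\ln\gamma)^2(n-\mu)^2.$$

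Averaging over $n=N(\tau_1),\dots,N(\tau_K)$ gives

$$\hat F=\gamma^\mu+\gamma^\mu(\ln\gamma)(\bar N-\mu)+R,\qquad R\ge0,\qquad \mathbb E[R]\le\tfrac12(\ln\gamma)^2\sigma^2.$$

Taking expectations gives $F=\gamma^\mu+\mathbb E[R]\ge\gamma^\mu$. Subtract the two identities and use $\mathbb E|\bar N-\mu|\le\sqrt{\mathrm{Var}(\bar N)}=\sigma/\sqrt K$:

$$\mathbb E|\hat F-F|\le\gamma^\mu|\ln\gamma|\,\mathbb E|\bar N-\mu|+2\,\mathbb E[R]\le\gamma^\mu|\ln\gamma|\frac{\sigma}{\sqrt K}+(\ln\gamma)^2\sigma^2.$$

Dividing by $F\ge\gamma^\mu$ yields (1). □

## A.2 PROOF OF THE COUNTEREXAMPLE

*Proof of Proposition 1.* Take $h(x)=\frac12-x$, so that $0$ is the only violating state, and make it absorbing. Each state $x\ge1$ has two actions.

- **Fast.** If $x$ is odd, move to $x-1$. If $x$ is even, move to $x-1$ or $x-2$ with equal probability.
- **Slow.** Move to $x-1$ with probability $20/21$, and otherwise remain at $x$.

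**Step 1**: The hypotheses hold.

Under any policy, the state never increases and changes by at most $2$ per step. Until it reaches $0$, it decreases with probability at least $20/21$ at each step. Hence every state is infeasible and $N$ has finite mean and variance.

The time $N_1$ is the holding time at the initial state. In a time-homogeneous Markov chain, this holding time is independent of the exit state and of the path that follows. Thus $\mathrm{Cov}(N_1,N-N_1)=0$.

Let $\pi$ always choose Fast and $\pi'$ always choose Slow. Then $p^\pi(x)=1$ and $p^{\pi'}(x)=20/21$ for all $x\ge1$.

**Step 2**: The conclusion is reversed.

Fix $x\ge2$. Under $\pi$, each passage between consecutive even states takes one or two steps, independently and with equal probability. So $N$ has the law of $\lceil x/2\rceil+\mathrm{Binomial}(\lfloor x/2\rfloor,\frac12)$, which gives

$$\mu_N^\pi(x)\ge\frac{3x}4,\qquad\sigma_N^{2,\pi}(x)=\frac{\lfloor x/2\rfloor}{4}\ge\frac{x}{12}.$$

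Under $\pi'$, the time $N$ is a sum of $x$ independent geometric variables with success probability $20/21$. Therefore

$$\mu_N^{\pi'}(x)=\frac{21x}{20},\qquad\sigma_N^{2,\pi'}(x)=\frac{21x}{400}\le0.63\,\sigma_N^{2,\pi}(x).$$

Passing from $\pi$ to $\pi'$ strictly decreases the first term of (1). It multiplies the second term by at most $0.63\,\gamma^{-0.3x}$. This proves the last assertion. □

For $\gamma=0.97$, the cost discount used by Yang et al. (2026), we have $\gamma^{15}>0.63$. The safer policy then has the smaller error bound at every state $2\le x\le50$.

## A.3 PROOF OF THE CORRECTED VARIANCE COMPARISON

**Theorem 2** (restated). *Under Assumptions 1 and 2, if $\pi'$ is safer than $\pi$ at every nonviolating state, then (3) holds at every state that is infeasible under both.*

*Proof.* By Assumption 2, the level is a Markov chain until the first violation, and it cannot skip a level on the way down. Let $x$ have level $m$. Unprimed quantities refer to $\pi$ and primed ones to $\pi'$.

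**Step 1**: A formula for the mean and variance.

Let $T_k$ be the time between the first visits to levels $k$ and $k-1$. Then $N=T_m+\dots+T_1$, and the summands are independent by the strong Markov property. Each has a finite second moment because $T_k\le N$. In particular, $p_k>0$ for $1\le k\le m$.

Start the chain at level $k$. Set $L_k=0$ if the first step descends, and otherwise let $L_k\ge1$ be the time of the first return to level $k$. The chain starts afresh on its return. Hence $S=T_k-1$ has the same law as $L_k+\mathbb I[L_k>0]\,\tilde S$, where $\tilde S$ is a copy of $S$ independent of $L_k$. Since $P(L_k>0)=1-p_k$, the first two moments satisfy

$$p_k\,\mathbb E[S]=\mathbb E[L_k],\qquad p_k\,\mathbb E[S^2]=\mathbb E[L_k^2]+2\,\mathbb E[L_k]\,\mathbb E[S].$$

Solving these equations and summing over levels gives

$$\mu_N^\pi(x)=m+\sum_{k=1}^m\frac{\mathbb E[L_k]}{p_k},\qquad \sigma_N^{2,\pi}(x)=\sum_{k=1}^m\left[\frac{\mathbb E[L_k^2]}{p_k}+\left(\frac{\mathbb E[L_k]}{p_k}\right)^2\right].\tag{4}$$

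The same formulas hold for $\pi'$.

**Step 2**: Every term of (4) is at least as large under $\pi'$.

Let $Z_j$ be the level one step after level $j\ge1$. For any bounded nondecreasing function $f$,

$$\mathbb E[f(Z_j')]-\mathbb E[f(Z_j)]=(p_j-p_j')\big(\mathbb E_{Q_j}[f]-f(j-1)\big)\ge0.$$

Fix $k$. Let $g_n(j)$ be the probability that the chain started at level $j$ stays above $k$ at times $0,\dots,n$. This is nondecreasing in $j$, because descents cannot skip levels.

We claim that $g_n'\ge g_n$ for all $n$. The two functions agree for $n=0$. If the claim holds for $n$, then for every level $j\ge1$,

$$\mathbb E[g_n'(Z_j')]\ge\mathbb E[g_n(Z_j')]\ge\mathbb E[g_n(Z_j)].\tag{5}$$

For $j>k$, this says $g_{n+1}'(j)\ge g_{n+1}(j)$. Both functions vanish for $j\le k$, so the claim follows by induction.

For $j=k$, inequality (5) says $P(L_k'>n+1)\ge P(L_k>n+1)$. Also, $P(L_k'>0)=1-p_k'\ge P(L_k>0)$. Thus $L_k'$ stochastically dominates $L_k$, and its first two moments are at least as large.

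Since $p_k'\le p_k$, formula (4) gives the first two inequalities in (3). The third follows because the right side of (1) is nondecreasing in both the mean and the variance. □

## A.4 CASE STUDY: WALKS WITH UNIT STEPS

Unit steps alone do not repair the original statement. Both examples below use $\delta=1$ and the following calculation. Suppose that a state descends with probability $p$, and otherwise moves to an upper neighbor that returns immediately. The descent is then delayed by twice a geometric number of failures. This delay has mean $2(1-p)/p$ and variance $4(1-p)/p^2$.

**Comparison only on $X_M$** Consider a walk on $\{0,1,2,\dots\}$ with $D(x)=x$. Let $\pi'$ always step down. Let $\pi$ do the same except at state $1$, where it steps up with probability $1/2$. Assumptions 1 and 2 hold, and the covariance in (2) vanishes. The policies agree on $X_M=\{x\ge2\}$, so $\pi'$ is safer there. Yet on this set the variance is $0$ under $\pi'$ and $8$ under $\pi$.

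**Probabilities that depend on more than the level** Take two paths $a_0,a_1,\dots$ and $b_0,b_1,\dots$ that share the violating state $a_0=b_0$, with $D(a_k)=D(b_k)=k$. The agent moves between neighbors along each path. Both policies descend with probability $1/2$ at $a_1$, with probability $3/4$ at $b_1,b_3,b_5$, and surely at the other nonviolating states of the paths. The time to violation has mean $7$ from both $a_5$ and $b_5$. Its variance is $8$ from $a_5$ and $16/3$ from $b_5$.

Add a state $e$ with $D(e)=6$ and successors $a_5$ and $b_7$. At $e$, let $\pi$ choose $a_5$, and let $\pi'$ choose each successor with probability $1/2$. Then $\pi'$ is safer everywhere, and all descent probabilities are at least $1/2$.

The covariance in (2) vanishes along the paths by independence. It vanishes at $e$ under $\pi$ because $N_1=1$. Under $\pi'$ from $e$, the time $N_1$ equals $1$ or $3$ with equal probability. The remaining time has conditional mean $7$ in both cases, so this covariance vanishes too. Nevertheless,

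$$\sigma_N^{2,\pi'}(e)=1+\frac12\left(8+\frac{16}{3}\right)=\frac{23}{3}<8=\sigma_N^{2,\pi}(e).$$
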